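# Online Model Selection with Rested Bandits: Instance-Optimal Regret for Any Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cella, Gentile and Pontil cast online model selection as a rested bandit problem. Arm $i$ has expected loss $\alpha_i n^{-\rho}+\beta_i$ at its $n$-th pull, and regret is measured by the loss that the selected arm has reached after $T$ rounds. We characterize the instance-dependent regret of this problem for any number of arms. It is governed by a scalar fixed-point equation that involves only the gaps and slopes of the loss curves at the horizon. We give one policy that attains the resulting bound on every instance. We also prove $K$-arm lower bounds that match it up to constants depending only on $\rho$. For $\rho<1/2$ and nearly tied arms, the earlier guarantee of order $T^{-\rho}$ improves to the optimal order $(\log T/T^{1+\rho})^{1/3}$. On fixed Gaussian instances, the same policy attains the optimal leading constant of the expected regret.

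## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees a noisy loss for that arm only. In a *rested* bandit, the loss distribution of an arm changes each time the arm is pulled. This suits model selection: an arm is a learning algorithm, a pull gives it one more training example, and its expected loss follows a learning curve.

Cella, Gentile and Pontil [3] studied the curves

$$\mu_i(n)=\frac{\alpha_i}{n^\rho}+\beta_i, \tag{1}$$

where $\rho$ is known and $\alpha_i,\beta_i$ are not. After $T$ pulls the learner returns one model in its current state of training. Every pull given to another model is lost, so the learner must choose both well and early.

The main theorem of [3] bounds the regret of an elimination policy called REST-SURE. That policy discards an arm only when it is beaten at every intermediate training size. It gives up on a near tie only when a single further sweep over the arms costs more than the statistical uncertainty. The constants of the bound diverge as $\rho\to1$. The accompanying lower bound concerns two parallel curves, and a $K$-arm version is left as a conjecture.

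**Contributions.** We introduce an explicit complexity $\Phi_a(\mu)$ for an instance $\mu$, and a policy REST-CAP.

- On every instance and for every $\rho\in(0,1]$, REST-CAP has regret at most $54\,\Phi_a(\mu)$ with high probability (Theorem 4). The curves may cross or tie.
- We prove matching finite-horizon lower bounds for $K$ arms (Theorem 1). When the horizon is long enough for our fixed point to exist, any policy with a comparable guarantee has regret of order at least $\Phi_a(\mu)$ on the instance $\mu$ itself. A local minimax bound covers all instances.
- For $\rho<1/2$, the improvement over the bound of [3] can be polynomial in $T$. At $\rho=1/4$, for example, the worst-case rate drops from $T^{-1/4}$ to the optimal $T^{-5/12}\log^{1/3}T$ (Corollary 1).
- We find exact constants on fixed instances (Theorems 2 and 5). With Gaussian noise of variance $\sigma^2$ and best arm $1$, the optimal expected regret is
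$$(1+o(1))\;2\sigma^2\rho(1+\rho)\,\alpha_1\sum_{i\ge2}\frac1{(\beta_i-\beta_1)^2}\cdot\frac{\log T}{T^{1+\rho}}.$$

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|f\|_n^2=\sum_{s\le n}f(s)^2$. Logarithms are natural unless a base is shown, and $x/0=\infty$ for $x>0$. The symbol $\asymp$ means equality up to universal constant factors. Theorem numbers of [3] refer to its arXiv version of December 2020.

## 2 Related works

The closest work is [3], from which we take the model, the regret, and the idea of comparing arms at the training size they can still reach. Takemori, Umeda and Gopalan [12] treat more general polynomial curves. Their upper and lower bounds concern the probability of misidentifying the best arm, which does not charge for the training that the selected arm misses.

Mussi et al. [10] study identification under a nonparametric concavity assumption, and they also consider the regret used here. The bound for their optimistic policy adds the error probability to the cost of training the best arm on only a fraction of the budget. For a constant fraction and the curves (1), that cost has order $T^{-\rho}$. Cumulative regret for improving arms is studied in [5, 9].

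Harding and Kandasamy [6] study stationary arms with a known cost $c$ per pull. They obtain the worst-case risk $(K\sigma^2c)^{1/3}$ up to logarithms, and the cube root in our bounds comes from the same balance. In our problem the cost is unknown, differs between arms, and is set by the arm that is finally selected. Exploring can therefore change which arm is worth selecting.

Several of our tools are standard. Optimistic extrapolation of learning curves appears in [10, 11], and round-robin elimination in [4]. Our confidence sets rest on the self-normalized inequality of [1]. The asymptotic lower bounds use the change of measure of Lai and Robbins [7]. Validating a benchmark by showing that beating it on one instance forces failure on another follows [2, 8].

## 3 Learning setting

There are $K\ge2$ arms and $T\ge32K$ rounds. An instance $\mu=(\mu_1,\dots,\mu_K)$ consists of curves from

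$$\mathcal F=\{n\mapsto\alpha n^{-\rho}+\beta:\ \alpha\in[0,U],\ \beta\in\mathbb R\},\qquad\rho\in(0,1].$$

This contains the class of [3], where $\beta\in[0,1]$. We evaluate curves at all real $n>0$.

The $n$-th pull of arm $i$ returns $X_i(n)=\mu_i(n)+\xi_i(n)$. The noise variables are independent and satisfy $\mathbb Ee^{u\xi_i(n)}\le e^{u^2\sigma^2/2}$ for all real $u$. Losses in $[0,1]$ are covered by $\sigma=1/2$. The learner knows $K,T,\rho,U$ and $\sigma$.

A policy, possibly randomized, makes $T$ pulls and outputs an arm $i_{\rm out}$ that it has pulled at least once. Let $N_i$ be the number of pulls of arm $i$, and let $\tau_{\rm out}$ be the final value of $N_{i_{\rm out}}$. The regret and its quantiles are

$$R=\mu_{i_{\rm out}}(\tau_{\rm out})-\mu^*,\qquad\mu^*=\min_i\mu_i(T),\qquad Q_\delta=\inf\{r:\mathbb P(R>r)\le\delta\}.$$

We call $T-\tau_{\rm out}$ the *waste*. Selecting arm $i$ with waste $W$ gives regret

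$$D_i(W)=\mu_i(T-W)-\mu^*.$$

Define the terminal gap, the terminal slope and the linearized regret by

$$\Delta_i=\mu_i(T)-\mu^*,\qquad c_i=\frac{\rho\alpha_i}{T^{1+\rho}},\qquad d_i(W)=\Delta_i+c_iW.$$

Convexity of $u\mapsto(1-u)^{-\rho}$ and the inequality $2^\rho-1\le\rho$ give

$$d_i(W)\le D_i(W)\quad(0\le W<T),\qquad D_i(W)\le\Delta_i+2c_iW\quad(0\le W\le T/2). \tag{2}$$

## 4 Main trade-offs and lower bounds

Suppose that measuring an arm to accuracy $x$ takes about $a/x^2$ pulls. A policy that plans to waste $W$ pulls should measure each discarded arm $i$ to accuracy $d_i(W)$, the regret that arm would give. These measurements must themselves fit within $W$ pulls.

This motivates the following definition. For a level $a>0$, let

$$H_a(W,\varepsilon)=\min_{j\in[K]}\ \sum_{i\ne j}\left(2+\frac a{(d_i(W)+\varepsilon)^2}\right).$$

The minimum is attained by any $j$ that minimizes $d_j(W)$. The function $H_a$ takes values in $(0,\infty]$, and it is continuous and non-increasing in both arguments.

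Let $\varepsilon_a$ be the least $\varepsilon\ge0$ with $H_a(T/8,\varepsilon)\le T/8$. Let $W_a\in(0,T/8]$ be the unique solution of $H_a(W,\varepsilon_a)=W$. The complexity of the instance is

$$\Phi_a(\mu)=\min_id_i(W_a)+\varepsilon_a.$$

We call $\mu$ *resolvable at level $a$* if $\varepsilon_a=0$. In that case, for $j$ minimizing $d_j(W_a)$,

$$W_a=\sum_{i\ne j}\left(2+\frac a{(\Delta_i+c_iW_a)^2}\right),\qquad\Phi_a(\mu)=\Delta_j+c_jW_a. \tag{3}$$

An instance with best arm $i^*$ is resolvable if $T\ge16a\sum_{i\ne i^*}\Delta_i^{-2}$. Whatever its gaps, it is also resolvable if $T^{1-2\rho}\ge1024Ka/(\rho\min_i\alpha_i)^2$.

**Example 1.** Equation (3) covers three different behaviors.

1. If the gaps dominate the terms $c_iW_a$, then $W_a\asymp\sum_{i\ne i^*}(1+a/\Delta_i^2)$.
2. If all arms are identical with slope $c$, then $W_a\asymp K+(Ka/c^2)^{1/3}$ and $\Phi_a\asymp Kc+(Kac)^{1/3}$. Exploration should stop although no arm can be eliminated.
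3. If two arms tie at $T$ and $c_1\le c_2$, then $\Phi_a\asymp c_1\big(1+(a/c_2^2)^{1/3}\big)$. A steeper competitor makes the problem easier, because a little waste already rules it out.

Our lower bounds use Gaussian noise $\mathcal N(0,\sigma^2)$. A *neighbor* of $\mu$ is an instance obtained by lowering a single $\beta_i$.

**Theorem 1.** *Let $\delta\le10^{-3}$ and consider any policy.*

*(a) Let $a\ge\sigma^2\log(1/\delta)$ and $\lambda\ge1$, and let $\mu$ be resolvable at level $a$. Then $\mu$ has $K$ neighbors $\nu^1,\dots,\nu^K$, all resolvable at level $a$, with the following property. If $\mathbb P_{\nu^i}(R>\lambda\Phi_a(\nu^i))\le\delta$ for every $i$, then*

$$\mathbb P_\mu\left(R\ge\frac{\sigma^2\log(1/\delta)}{108\,\lambda^2a}\,\Phi_a(\mu)\right)\ge1-4\delta^{1/4}.$$

*(b) Let $a=\sigma^2\log(1/\delta)/256$ and let $\mu$ be arbitrary. Obtain $\nu^i$ by lowering $\beta_i$ by $\Delta_i+\Phi_a(\mu)$. Then*

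$$\max_{\nu\in\{\mu,\nu^1,\dots,\nu^K\}}\mathbb P_\nu\big(R\ge\Phi_a(\mu)/6\big)>\delta.$$

*If $\mu$ is not resolvable at level $a$, then also $\Phi_{a'}(\nu^i)\le6\Phi_{a'}(\mu)$ for all $i$ and all $a'\ge4a$.*

The neighbors stay in the class of [3] when $\mu$ belongs to it and is away from its lower boundary. Write $d_{(2)}$ for the second smallest $d_i(W_a)$. For (a) it suffices that $\min_i\beta_i\ge2d_{(2)}+(\lambda+1)UT^{-\rho}$. For (b) it suffices that $\min_i\beta_i\ge\Phi_a(\mu)+UT^{-\rho}$.

We do not use Theorem 1 of [3], which cannot hold for every policy and every gap as stated. For $\alpha=1$ and gap $T^{-2}$, it asserts regret of order $T^{-\rho}$. Yet always pulling the first arm has regret at most $T^{-2}$ on both of its instances.

We next fix the instance and let $T\to\infty$, with one policy for each horizon. Call an instance *regular* if all $\beta_i\in(0,1]$ and the smallest $\beta_i$ is unique. For notation, label that arm $1$. A policy is *$p$-reliable* if $\mathbb P(i_{\rm out}\ne1)\le T^{-p+o(1)}$ on every regular instance. Any vanishing regret guarantee that holds with probability $1-1/T$ implies $1$-reliability.

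For $p>0$ and $q\ge0$, set

$$\psi_T=\frac{\log T}{T^{1+\rho}},\qquad\Gamma_{p,q}=2\sigma^2\rho\,\alpha_1\max\left\{\sum_{i\ge2}\frac{(\sqrt p+z_i)^2}{(\beta_i-\beta_1)^2}:\ \sum_{i\ge2}z_i^2\le q\right\}.$$

**Theorem 2.** *The following hold on every regular instance with Gaussian noise.*

*(a) A $p$-reliable policy satisfies $\mathbb P(R>x\psi_T)\to1$ for every $x<\Gamma_{p,0}$.*

*(b) Suppose the policy is $p$-reliable. Suppose also that either $K=2$, or $R/\psi_T\to\Gamma_{p,0}$ in probability on every regular instance. Then $\liminf Q_{T^{-q}}/\psi_T\ge\Gamma_{p,q}$ for every $q>0$.*

*(c) If $\mathbb ER\le T^{-1-\rho+o(1)}$ on every regular instance, then $\liminf\mathbb ER/\psi_T\ge\Gamma_{1+\rho,0}$.*

## 5 Estimation of parameters

For $n\ge2$, let $\widehat\mu_{i,n}$ minimize $\|f-X_i\|_n$ over $f\in\mathcal F$. Given $\delta\in(0,1)$, set

$$L=\Big(1+\frac1{\log T}\Big)\log\frac{22K\log^2T}\delta,\qquad w(n)=\frac{20\sigma}\rho\sqrt{\frac Ln}.$$

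The lower confidence curve of arm $i$ after $n$ pulls is

$$\ell_{i,n}(m)=\min\big\{f(m):\ f\in\mathcal F,\ \|f-\widehat\mu_{i,n}\|_n\le\sigma\sqrt{2L}\big\}.$$

It is non-increasing in $m$, and computing it is a two-dimensional convex problem. Let $Z_i=\max_{2\le n\le T}\|\widehat\mu_{i,n}-\mu_i\|_n/\sigma$.

**Theorem 3.** *For every arm $i$ and every $y\ge0$,*

$$\mathbb P\Big(Z_i^2>2\big(1+\tfrac1{\log T}\big)\big(y+\log(11\log^2T)\big)\Big)\le e^{-y}. \tag{4}$$

*Hence $\mathcal E=\{\max_iZ_i^2\le2L\}$ has probability at least $1-\delta/2$. On $\mathcal E$, for all $i$ and all $2\le n\le m\le T$,*

$$0\le\mu_i(m)-\ell_{i,n}(m)\le w(n), \tag{5}$$

$$\mu_i(T)-\ell_{i,n}(T)\le\frac{\sigma(\sqrt{2L}+Z_i)}{\sqrt n}+\frac Un\sum_{s\le n}s^{-\rho}. \tag{6}$$

Inequality (5) drives the finite-horizon analysis and includes the case $\rho=1$. Inequality (6) gives the exact constants.

## 6 Regret minimization

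REST-CAP explores in two stages. The first is optimistic, and lasts while exploration is cheap compared with the current uncertainty.

The second stage maintains a non-increasing *cap* $G$ on the final loss. The cap is an upper confidence bound plus an allowance of five confidence widths. The policy may spend this allowance on exploration, and it commits when another exploratory pull could violate the cap. Thus the accumulated cost of exploring, rather than the cost of one sweep, is weighed against the uncertainty.

Below, $t$ is the number of pulls made so far, $N_i$ is the current count of arm $i$, and $\ell_i=\ell_{i,N_i}$. Ties are broken by index.

> **Algorithm 1: REST-CAP** (input: $\delta$)
>
> 1. Pull every arm twice.
> 2. *Stage 1.* Let $I$ minimize $\ell_i(T)$, and let $n=N_I$. If $4Kn\le T$ and $\ell_I(T-2Kn)-\ell_I(T)\le2w(n)$, pull $I$ and repeat this step.
> 3. *Stage 2.* Set $G=\infty$. While $t<T$:
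>    - (i) Set $v_i=\ell_i(T-t-1+N_i)$ for all $i$, and $G\leftarrow\min\{G,\ \min_i(v_i+6w(N_i))\}$.
>    - (ii) If $\min_i(v_i+w(N_i))>G$, leave the loop.
>    - (iii) Set $i_{\rm out}\leftarrow\arg\min_i(v_i+w(N_i))$.
>    - (iv) Among the arms with $v_i\le G$, pull one with the smallest count.
> 4. Pull $i_{\rm out}$ until round $T$, and output it.

Our main result is the following.

**Theorem 4.** *Let $a=(160\sigma/\rho)^2L$. On every instance, with probability at least $1-\delta$, REST-CAP satisfies*

$$R\le54\,\Phi_a(\mu).$$

*More precisely, the following hold on $\mathcal E$.*

*(a) For every arm $j$, every $W\in(0,T/8]$ and every $\varepsilon\ge0$,*

$$\sum_{i\ne j}\left(2+\frac a{(D_i(W)+\varepsilon)^2}\right)\le W\quad\Longrightarrow\quad R\le9\big(D_j(3W)+\varepsilon\big). \tag{7}$$

*(b) Let $i^*$ be a best arm at horizon $T$. If $\Delta_i>432\,\Phi_a(\mu)$ for all $i\ne i^*$, then $i_{\rm out}=i^*$ and $T-\tau_{\rm out}\le\sum_{i\ne i^*}(2+a/\Delta_i^2)$.*

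For $\delta=1/T$, the choice made in [3], we have $a\asymp\sigma^2\rho^{-2}\log T$. The next fact compares $\Phi_a$ with bounds of elimination type.

**Fact 1.** *Let $\mu$ be resolvable at level $a$, and let $C\ge1$ and $0<\bar n<T$. Suppose that $\bar n\ge T/8$, or that $\sum_{i\ne j}(2+a/D_i(\bar n)^2)\le C\bar n$ for some $j$. Then $\Phi_a(\mu)\le4C\min_iD_i(\bar n)$.*

Theorem 4 of [3] bounds the regret by $D_{i_{\rm out}}(\bar n)$. Unless the budget runs out, its $\bar n$ charges each discarded arm at least of order $a/g_i^2$ pulls. Here $g_i$ is at most the gap to a better arm at a reachable horizon, or the cost of one sweep. In either case $g_i=O(D_i(\bar n))$. By Fact 1, on resolvable instances our bound is at most a constant times any bound of this kind.

Our bound can also be much smaller. Fix $K$, $\sigma$ and $\rho<1/2$, and take all $\alpha_i=1$ and all gaps at most $T^{-1/2}$. Then $\bar n$ is a constant fraction of $T$, so the bound of [3] has order $T^{-\rho}$. Ours has order $(\log T/T^{1+\rho})^{1/3}$.

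**Corollary 1.** *Let $\delta=1/T$ with $T\ge10^3$, let $a$ be as in Theorem 4, and let the noise be Gaussian.*

*(a) Suppose a policy guarantees $Q_{1/T}\le\lambda\Phi_a$ on all resolvable instances, as REST-CAP does with $\lambda=54$. Then on each resolvable instance it has $R\ge c\rho^2\lambda^{-2}\Phi_a(\mu)$ with probability at least $1-4T^{-1/4}$. Here $\lambda\ge1$, and $c>0$ is universal.*

*(b) Up to factors depending only on $\rho$, the minimax value of $Q_{1/T}$ over $\mathcal F^K$ is*

$$\sqrt{\frac{\sigma^2K\log T}T}+\left(\frac{\sigma^2UK\log T}{T^{1+\rho}}\right)^{1/3}+\frac{UK}{T^{1+\rho}},$$

*and REST-CAP attains it.*

### 6.1 Exact constants

Because of its optimistic first stage, the same policy loses no constant factor on fixed instances.

**Theorem 5.** *Run REST-CAP with $\delta=T^{-p}$, where $p>0$. It is $p$-reliable, and on every regular instance*

$$\limsup_{T\to\infty}\frac{Q_{T^{-q}}}{\psi_T}\le\Gamma_{p,q}\qquad\text{for all }0<q\le p.$$

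*If $p=1+\rho$, then also $\limsup\mathbb ER/\psi_T\le\Gamma_{1+\rho,0}$. With Gaussian noise, these limits exist and equality holds.*

The criterion of [3] corresponds to $p=q=1$. For two arms with gap $\Delta=\beta_2-\beta_1$, we get $\Gamma_{1,1}=8\sigma^2\rho\alpha_1/\Delta^2$. Under Gaussian noise this is optimal among all $1$-reliable policies. For losses in $[0,1]$, our upper bound has constant $2\rho\alpha_1/\Delta^2$, against at least $51200\,\rho\alpha_1/\Delta^2$ in [3].

For $K\ge3$, the constant $\Gamma_{1,1}$ is optimal among $1$-reliable policies whose typical regret is optimal. It is within a factor of four of optimal among all $1$-reliable policies, since $\Gamma_{1,1}\le4\Gamma_{1,0}$.

## 7 Conclusions and open questions

The regret of online model selection with curves (1) is governed by the fixed point (3). One policy attains it at finite horizons and also achieves the optimal asymptotic constant in expectation.

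Three gaps remain. The finite-horizon bounds differ by a factor of order $\rho^{-2}$, with large numerical constants. On instances that are not resolvable, they match only in the local minimax sense, after a constant rescaling of the level $a$. Finally, for $K\ge3$ we do not know whether a policy can beat $\Gamma_{p,q}$ on one instance by accepting worse typical regret on others.

## Appendix

Throughout, we regard all losses $X_i(n)$ and the random seed of the policy as drawn in advance.

## A Proofs for Section 4

In this appendix $N_i$ denotes the final count of arm $i$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $0<e_1=e_2\le\dots\le e_K$ and $0\le s_i\le e_i$. Obtain $\nu^i$ from $\mu$ by lowering $\beta_i$ by $s_i$, and put*

$$y_i=\frac{\sigma^2\log(1/\delta)}{2e_i^2},\qquad n_i=1+\lfloor y_i\rfloor.$$

*If $\mathbb P_{\nu^i}(i_{\rm out}\ne i)\le\delta$ for every $i$, then*

$$\mathbb P_\mu\Big(T-\tau_{\rm out}\ge\tfrac12\sum_{i\ge2}n_i\Big)\ge1-4\delta^{1/4}.$$

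*Proof.* Let $E_i=\{N_i<n_i,\ i_{\rm out}\ne i\}$. This event is determined by the first $n_i-1$ losses of arm $i$, the losses of the other arms, and the seed. On these variables, the likelihood ratio $d\mathbb P_\mu/d\mathbb P_{\nu^i}$ has second moment $\exp((n_i-1)s_i^2/\sigma^2)\le\delta^{-1/2}$ under $\nu^i$. The Cauchy–Schwarz inequality gives $\mathbb P_\mu(E_i)\le\delta^{1/4}$.

Let $M=\sum_{i\ge2}n_i$. Since $n_1=n_2\ge n_3\ge\dots$, we have $\sum_in_i\le2M$ and $\sum_{i\ne i_{\rm out}}n_i\ge M$. Therefore

$$T-\tau_{\rm out}=\sum_{i\ne i_{\rm out}}N_i\ge M-\sum_in_i\mathbf 1_{E_i}.$$

The last sum has mean at most $2M\delta^{1/4}$. By Markov's inequality, it exceeds $M/2$ with probability at most $4\delta^{1/4}$. ∎

Note that $n_i\ge\max\{1,y_i\}\ge(2+y_i)/3$. Write $d_i=d_i(W_a)$, and label the arms so that $d_1\le\dots\le d_K$. By (2), for $\theta\in[0,1]$,

$$T-\tau_{\rm out}\ge\theta W_a\quad\Longrightarrow\quad R\ge\theta d_1. \tag{8}$$

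**Part (a).** Here $\Phi_a(\mu)=d_1$, and $d_2>0$ by (3). Put $\gamma_i=2d_2+\lambda c_iW_a$, and lower $\beta_i$ by $s_i=\Delta_i+\gamma_i$ to obtain $\nu^i$. In $\nu^i$, arm $i$ is best, each other arm $l$ has gap $\Delta_l+\gamma_i$, and the slopes are unchanged.

We claim that

$$\sum_{l\ne i}\frac1{(d_l+\gamma_i)^2}\le\sum_{l\ge2}\frac1{d_l^2}.$$

The terms with $l\ge3$ are bounded one by one. The terms with $l\le2$ total at most $2/(2d_2)^2\le1/d_2^2$. This proves the claim.

Hence $\nu^i$ is resolvable, and its fixed point is at most $W_a$. So $\Phi_a(\nu^i)\le c_iW_a$. On $\nu^i$, any output other than $i$ has regret at least $\gamma_i>\lambda\Phi_a(\nu^i)$. The hypothesis therefore gives $\mathbb P_{\nu^i}(i_{\rm out}\ne i)\le\delta$.

Apply Lemma 1 with $e_i=3\lambda\max\{d_i,d_2\}\ge s_i$, and put $\theta=\sigma^2\log(1/\delta)/(18\lambda^2a)\le1$. With probability at least $1-4\delta^{1/4}$,

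$$T-\tau_{\rm out}\ge\frac16\sum_{i\ge2}\Big(2+\frac{\theta a}{d_i^2}\Big)\ge\frac\theta6W_a.$$

Now use (8).

**Part (b).** Write $\Phi=\Phi_a(\mu)=d_1+\varepsilon_a$. The case $\Phi=0$ is trivial. Otherwise, suppose that $\mathbb P_{\nu^i}(R\ge\Phi/6)\le\delta$ for all $i$. On $\nu^i$, any output other than $i$ has regret at least $\Phi$. So Lemma 1 applies with $e_i=2(\max\{d_i,d_2\}+\varepsilon_a)$, which gives $y_i=32a/(d_i+\varepsilon_a)^2$ for $i\ge2$.

If $\varepsilon_a>0$, then $W_a=T/8$. With positive probability the waste is then at least

$$16\sum_{i\ge2}\frac a{(d_i+\varepsilon_a)^2}=16\Big(\frac T8-2(K-1)\Big)>T,$$

which is impossible. If $\varepsilon_a=0$, the waste is at least $W_a/6$ with probability at least $1-4\delta^{1/4}>\delta$. Then (8) gives $\mathbb P_\mu(R\ge\Phi/6)>\delta$.

For the last assertion, let $\varepsilon_a>0$ and $\varepsilon'=\varepsilon_{a'}(\mu)$. For $i\ge2$ we have $d_i+d_2+2\varepsilon_a\le2(d_i+\varepsilon_a)$. Since $a'\ge4a$, it follows that $\varepsilon'\ge d_2+2\varepsilon_a$. In particular $4\varepsilon'\ge2(d_2+\varepsilon')$, so the comparison used in part (a) gives

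$$\sum_{l\ne i}(d_l+\Phi+4\varepsilon')^{-2}\le\sum_{l\ge2}(d_l+\varepsilon')^{-2}.$$

Thus $\varepsilon_{a'}(\nu^i)\le4\varepsilon'$, and $\Phi_{a'}(\nu^i)\le d_2+\Phi+4\varepsilon'\le6\varepsilon'\le6\Phi_{a'}(\mu)$. ∎

### A.2 Proof of Theorem 2

The claims are trivial if $\alpha_1=0$, so assume $\alpha_1>0$. For large $T$, (2) gives

$$R\ge\min\Big\{c_1\sum_{i\ge2}N_i,\ \min_{i\ge2}\Delta_i\Big\},\qquad\text{where }\Delta_i\to\beta_i-\beta_1>0. \tag{9}$$

Let $\mathbb P$ and $\mathbb P'$ correspond to instances whose offsets $\beta_i$ differ by $s_i$. Suppose an event $E$ depends on each shifted arm only through its first $n_i$ losses. Put $k=\sum_in_is_i^2/(2\sigma^2)$. The relevant log-likelihood ratio has law $\mathcal N(k,2k)$ under $\mathbb P$. Chebyshev's inequality gives $\mathbb P(E)\le e^{k+y}\mathbb P'(E)+2k/y^2$ for $y>0$. When $k=O(\log T)$, the choice $y=(\log T)^{2/3}$ yields

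$$\mathbb P(E)\le e^kT^{o(1)}\mathbb P'(E)+o(1). \tag{10}$$

**Part (a).** Fix $i\ge2$ and $\theta\in(0,1)$, and let $n=\lfloor2\theta\sigma^2p\log T/(\beta_i-\beta_1)^2\rfloor$. Let $\mathbb P'$ replace $\beta_i$ by $\beta_1-\eta$. Choose $\eta\in(0,\beta_1)$ so small that $k\le\theta'p\log T$ for some $\theta'<1$.

The new instance is regular, so $E=\{N_i\le n,\ i_{\rm out}\ne i\}$ has $\mathbb P'(E)\le T^{-p+o(1)}$. By (10), $\mathbb P(E)\to0$. Reliability also gives $\mathbb P(i_{\rm out}=i)\to0$. Hence

$$\mathbb P\Big(N_i>\frac{2\theta\sigma^2p\log T}{(\beta_i-\beta_1)^2}\Big)\to1. \tag{11}$$

Combine this with (9), and let $\theta\uparrow1$.

**Part (b).** Fix $z_i\ge0$ with $\sum_iz_i^2<q$. Define a regular instance $\nu$ by replacing each $\beta_i$, $i\ge2$, with

$$\beta_i'=\beta_1+(\beta_i-\beta_1)\frac{\sqrt p}{\sqrt p+z_i}.$$

Put $h_i=2\sigma^2p/(\beta_i'-\beta_1)^2$. Then

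$$h_i=\frac{2\sigma^2(\sqrt p+z_i)^2}{(\beta_i-\beta_1)^2},\qquad\frac{h_i(\beta_i-\beta_i')^2}{2\sigma^2}=z_i^2.$$

Fix a small $\eta>0$. We define an event $F$ with $\mathbb P_\nu(F)\to1$.

If $K=2$, take $F=\{N_2\ge(h_2-\eta)\log T\}$, and apply (11) to $\nu$.

Under the other hypothesis, (9) shows that $\sum_{i\ge2}N_i\le(\sum_ih_i+o(1))\log T$ in $\mathbb P_\nu$-probability. Together with (11), this forces $N_i/\log T\to h_i$ for each $i\ge2$. Take $F=\{|N_i/\log T-h_i|\le\eta\text{ for all }i\ge2\}$.

In both cases $F$ depends on arm $i\ge2$ only through its first $\lceil(h_i+\eta)\log T\rceil$ losses. Apply (10) with $\mathbb P=\mathbb P_\nu$ and $\mathbb P'=\mathbb P_\mu$. For small $\eta$ and large $T$,

$$\mathbb P_\mu(F)\ge T^{-\sum_iz_i^2-O(\eta)-o(1)}>T^{-q}.$$

On $F$, (9) gives $R\ge\rho\alpha_1\sum_{i\ge2}(h_i-\eta)\,\psi_T$. Let $\eta\downarrow0$, and take the supremum over $z$.

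**Part (c).** For large $T$, an output other than arm $1$ has regret bounded away from zero. By Markov's inequality the policy is $(1+\rho)$-reliable. Part (a) and $R\ge0$ finish the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

Fix an arm $i$, and put

$$x_s=s^{-\rho},\qquad\phi_s=(1,x_s)^\top,\qquad V_n=\sum_{s\le n}\phi_s\phi_s^\top,\qquad M_n=\frac1\sigma\sum_{s\le n}\phi_s\xi_i(s).$$

The unconstrained least-squares fit has squared $\|\cdot\|_n$-error $\sigma^2M_n^\top V_n^{-1}M_n$. The estimate $\widehat\mu_{i,n}$ is its projection onto the closed convex set $\mathcal F$, which contains $\mu_i$. Hence $Z_i^2\le\max_{2\le n\le T}M_n^\top V_n^{-1}M_n$.

**Proof of (4).** We use Theorem 1 of [1] in the following form. For a fixed positive definite $\Lambda$, with probability at least $1-e^{-u}$, for all $n$,

$$M_n^\top(\Lambda+V_n)^{-1}M_n\le2u+\log\frac{\det(\Lambda+V_n)}{\det\Lambda}.$$

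We have $\det V_n=\sum_{s<s'\le n}(x_s-x_{s'})^2$. By convexity, $x_s-x_{s'}\le T(x_1-x_2)$. Thus $\det V_T/\det V_2\le T^4/2$. So $\{2,\dots,T\}$ splits into at most $4\log_2T$ intervals, on each of which $\det V_n$ grows by a factor of at most two.

On an interval starting at $n_0$, take $\Lambda=\eta V_{n_0}$ with $\eta=1/\log T$. There $\Lambda+V_n\preceq(1+\eta)V_n$, and the determinant ratio is at most $2(1+1/\eta)^2$. So, with probability at least $1-e^{-u}$, throughout the interval,

$$M_n^\top V_n^{-1}M_n\le2(1+\eta)\big(u+\log(\sqrt2(1+\log T))\big).$$

Take $u=y+\log(4\log_2T)$ and a union bound over the intervals. Since $4\sqrt2(1+\log T)\log_2T\le11\log^2T$ for $T\ge64$, this proves (4). The bound on $\mathbb P(\mathcal E)$ follows with $y=\log(2K/\delta)$.

**Proof of (5).** Let $\bar x_n$ be the mean of $x_1,\dots,x_n$, and let $B_n=\sum_{s\le n}(x_s-\bar x_n)^2$. Since $x_s-x_{2s}=(1-2^{-\rho})x_s\ge\rho x_s/2$,

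$$\sum_{s\le n}x_s^2\le3\sum_{s\le n/2}x_s^2\le\frac{12}{\rho^2}\sum_{s\le n/2}(x_s-x_{2s})^2\le\frac{48}{\rho^2}B_n.$$

For $m\ge n$ we have $0\le x_m\le\bar x_n$. Therefore

$$\phi_m^\top V_n^{-1}\phi_m=\frac1n+\frac{(\bar x_n-x_m)^2}{B_n}\le\frac{\sum_{s\le n}x_s^2}{nB_n}\le\frac{48}{\rho^2n}.$$

On $\mathcal E$, the curve $\mu_i$ is feasible in the definition of $\ell_{i,n}$, so $\ell_{i,n}\le\mu_i$. For any feasible $f$, the difference $h=\mu_i-f$ satisfies

$$\|h\|_n\le\sigma(\sqrt{2L}+Z_i)\le2\sigma\sqrt{2L}.$$

By Cauchy–Schwarz, $h(m)^2\le\|h\|_n^2\,\phi_m^\top V_n^{-1}\phi_m\le384\sigma^2L/(\rho^2n)\le w(n)^2$.

**Proof of (6).** The coefficient of $x_s$ in $h$ has absolute value at most $U$. So

$$h(T)\le\frac1n\sum_{s\le n}h(s)+U(\bar x_n-x_T)\le\frac{\|h\|_n}{\sqrt n}+U\bar x_n.\qquad∎$$

## C Proofs for Section 6

### C.1 Proof of Theorem 4

Work on $\mathcal E$. A pull is *at count $n$* if the arm had been pulled $n$ times before it. Stage 1 ends with $t\le T/4+K<T$, so Stage 2 is entered.

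An *iteration* is a pass through the Stage 2 loop, with all quantities read just after line (i). Put $S_i=t+1-N_i$ and $g=G-\mu^*$. Over the iterations, each $S_i$ is non-decreasing and $g$ is non-increasing. Call arm $i$ *eligible* if $v_i\le G$. Let $i^+$ be a most pulled arm, and let $n^+$ be its count.

Since $T-S_i\ge N_i$, (5) gives

$$D_i(S_i)-w(N_i)\le v_i-\mu^*\le D_i(S_i). \tag{12}$$

**Lemma 2.** *The following hold at every iteration.*

1. *$R\le g$.*
2. *$5w(n^+)\le g\le D_i(S_i)+6w(N_i)$ for every arm $i$.*
3. *If the latest pull of $i^+$ was in Stage 1, then $D_{i^+}(S_{i^+})\le3w(n^+-1)$.*
4. *If Stage 1 pulled arm $i$ at count $n$, then $D_i(2Kn)\le3w(n)$ and $g\le9w(n)$.*
5. *An arm that is not eligible is not chosen in line (iii), now or later.*
6. *If arm $i$ is pulled at count $n$ while arm $j$ is eligible, then $n\le N_j$ and $D_i(S_j)\le D_j(S_j)+7w(n)$.*

*Proof.* 1. An iteration that lowers $G$ does not exit in line (ii). This applies in particular to the first iteration. So the last iteration that reaches line (iii) uses the final value of $G$. The arm chosen there has $D_i(S_i)\le g$ by (12), and it ends with at least $T-S_i$ pulls.

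2. The upper bound follows from line (i) and (12). For the lower bound, every value $v_i+6w(N_i)$ computed so far was at least $\mu^*+5w(N_i)$, with a count $N_i\le n^+$.

3 and 4. Suppose Stage 1 pulls $i$ at count $n$. Optimism gives $\ell_i(T)\le\mu^*$. The Stage 1 test and (5) then give

$$\mu_i(T-2Kn)\le\ell_i(T-2Kn)+w(n)\le\mu^*+3w(n).$$

This is the first half of item 4. It also implies item 3, because $S_{i^+}\le Kn^+\le2K(n^+-1)$. If Stage 1 made a pull at count $n$, then item 3 applies at the first iteration, with $n^+-1\ge n$. Item 2 gives $g\le9w(n)$ there, and hence at all later iterations.

5. If $v_i>G$, then $D_i(S_i)>g$, and this inequality persists. By (12), $v_i+w(N_i)>G$ from then on.

6. Line (iv) gives $n\le N_j$, so $S_i\ge S_j$. By (12) and item 2,

$$D_i(S_j)\le D_i(S_i)\le g+w(n)\le D_j(S_j)+7w(n).\qquad∎$$

**Part (a).** Let $(j,W,\varepsilon)$ satisfy the condition in (7), which forces $W\ge2$. Put $r=D_j(3W)+\varepsilon$. Suppose for contradiction that $R>9r$. By item 1, $g>9r$ at every iteration. Item 2 and (12) then show that

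$$S_j\le3W\quad\Longrightarrow\quad w(N_j)>r\ \text{ and $j$ is eligible.} \tag{13}$$

*Step 1: $S_j\le3W$ at every iteration.* We use induction. Assume the claim for all earlier iterations, and sort the pulls made so far on arms $i\ne j$ into four groups.

- There are two initial pulls per arm.
- Stage 1 pulls at counts $n<W/(2K)$ number at most $W/2$ in total.
- Stage 2 pulls made while $S_j<W$ number at most $W$, since each raises $S_j$ by one.
- Every remaining pull of $i$ is at a count $n\le a/(D_i(W)+\varepsilon)^2$.

To verify the last statement, note that $a=64n\,w(n)^2$. So it suffices to show $D_i(W)+\varepsilon\le8w(n)$.

For a Stage 1 pull with $2Kn\ge W$, item 4 gives $D_i(W)\le3w(n)$ and $\varepsilon\le r<w(n)$. For a Stage 2 pull with $S_j\ge W$, item 6 and (13) give $D_i(W)+\varepsilon\le r+7w(n)\le8w(n)$.

By the condition in (7), the first and last groups together contain at most $W$ pulls. Hence $S_j\le1+5W/2\le3W$. In particular, the conclusions of (13) hold at every iteration.

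*Step 2: line (ii) never exits.* First suppose $N_j\ge n^+-1$. Then $n^+\le3N_j/2$. By (12), (13) and item 2,

$$v_j+w(N_j)-\mu^*\le r+w(N_j)\le2\sqrt{3/2}\;w(n^+)\le g.$$

Now suppose $N_j<n^+-1$. The latest pull of $i^+$ was at a count larger than $N_j$, and $j$ has always been eligible. So that pull was in Stage 1. By items 3 and 2,

$$v_{i^+}+w(n^+)-\mu^*\le\big(3\sqrt{3/2}+1\big)w(n^+)\le5w(n^+)\le g.$$

In both cases the loop continues.

*Step 3: the output is $j$.* By Step 2 there is an iteration with $t=T-1$. There $N_j=T-S_j\ge5T/8$, and every other count is at most $3T/8$.

The latest pull of $j$ was therefore at a count larger than $3T/8$. It was made in Stage 2, at an iteration where no other arm was eligible. By item 5, $i_{\rm out}=j$. Hence $R\le D_j(3W)\le r$, a contradiction. This proves (7).

Now take $W=W_a$, $\varepsilon=\varepsilon_a$, and $j$ minimizing $d_j(W_a)$. By (2), the condition in (7) holds and

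$$R\le9(\Delta_j+6c_jW_a+\varepsilon_a)\le54\,\Phi_a(\mu).$$

**Part (b).** We have $R<\Delta_i/8$ for all $i\ne i^*$, so $i_{\rm out}=i^*$. By item 5, $i^*$ is eligible at every iteration that makes a pull.

Suppose such an iteration pulls $i\ne i^*$ at count $n$. The final waste is then at least $S_{i^*}$, so $D_{i^*}(S_{i^*})\le R$. Item 6 gives $\Delta_i\le R+7w(n)$, whence $\Delta_i\le8w(n)$. Item 4 gives the same inequality for Stage 1 pulls. Thus $N_i\le2+a/\Delta_i^2$. ∎

### C.2 Proofs of Fact 1 and Corollary 1

**Fact 1.** If $\bar n\ge T/8$, then $W_a\le\bar n$. Otherwise (2) gives $D_i(\bar n)\le2d_i(\bar n)$, so

$$H_a(4C\bar n,0)\le H_a(\bar n,0)\le4C\bar n.$$

In both cases $W_a\le4C\bar n$. Hence $\Phi_a(\mu)\le d_i(4C\bar n)\le4CD_i(\bar n)$ for every $i$. ∎

**Corollary 1.** Part (a) is Theorem 1(a) with $a\asymp\sigma^2\rho^{-2}\log T$.

For part (b), put $\bar c=\rho UT^{-1-\rho}$. Apply (7) to a best arm, with

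$$\varepsilon=\max\big\{4\sqrt{aK/T},\ (aK\bar c)^{1/3}\big\},\qquad W=2K+\frac{aK}{\varepsilon^2}\le\frac T8.$$

This gives $R\le9(6\bar cW+\varepsilon)\le108K\bar c+63\varepsilon$.

For the lower bound, apply Theorem 1(b) at level $a_0=\sigma^2\log T/256$ to identical arms with $\alpha_i=U$. Their complexity $\Phi$ satisfies

$$(K-1)\Big(2+\frac{a_0}{\Phi^2}\Big)=W_{a_0}\le\frac T8,\qquad\bar c\,W_{a_0}\le\Phi.$$

So $\Phi$ is at least each of $\sqrt{8a_0(K-1)/T}$, $(a_0(K-1)\bar c)^{1/3}$ and $2(K-1)\bar c$. ∎

### C.3 Proof of Theorem 5

Fix a regular instance, take $T$ large, and work on $\mathcal E$. All $o(1)$ terms below are deterministic. Note that $L=(p+o(1))\log T$.

For $2\le n\le\sqrt T$, (2) and (5) give

$$\ell_{i,n}(T-2Kn)-\ell_{i,n}(T)\le4Knc_i+w(n)\le2w(n).$$

So Stage 1 makes a pull at count $\lfloor\sqrt T\rfloor$. By items 1 and 4 of Lemma 2, at every iteration

$$R\le g\le\gamma_T:=9w(\lfloor\sqrt T\rfloor)\to0.$$

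Hence $i_{\rm out}=1$ on $\mathcal E$, which proves $p$-reliability.

Every pull of an arm $i\ge2$ at a count $n\ge2$ satisfies $\ell_{i,n}(T)\le\mu^*+\gamma_T$. In Stage 1 this follows from optimism, and in Stage 2 from $\ell_{i,n}(T)\le v_i\le G$. By (6),

$$\Delta_i-\gamma_T\le\frac{\sigma(\sqrt{2L}+Z_i)}{\sqrt n}+\frac Un\sum_{s\le n}s^{-\rho}.$$

The last term is $o(1)$ uniformly over $n\ge\sqrt{\log T}$. So the final counts satisfy

$$N_i\le2+\sqrt{\log T}+(1+o(1))\frac{\sigma^2(\sqrt{2L}+Z_i)^2}{(\beta_i-\beta_1)^2}. \tag{14}$$

The $Z_i$ are independent. By (4), each $Z_i^2/2$ is stochastically dominated by $(1+o(1))(Y_i+O(\log\log T))$, where $Y_i$ is standard exponential. A sum of $K-1$ independent such $Y_i$ exceeds $y$ with probability at most $(1+y)^Ke^{-y}$. Therefore

$$\sum_{i\ge2}Z_i^2\le(2q+o(1))\log T$$

with probability at least $1-T^{-q}/2$. For $q\le p$, this event and $\mathcal E$ hold together with probability at least $1-T^{-q}$.

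On their intersection, put $z_i=Z_i/\sqrt{2\log T}$ in (14). The waste is $O(\log T)$, so

$$R=(1+o(1))\,c_1\sum_{i\ge2}N_i\le(\Gamma_{p,q}+o(1))\,\psi_T.$$

This proves the quantile bound.

Since $0\le R\le U+1$ on a regular instance, for $0<q\le p$ we have

$$\mathbb ER\le Q_{T^{-q}}+T^{-q}Q_{T^{-p}}+(U+1)T^{-p}.$$

For $p=1+\rho$, the last two terms are $o(\psi_T)$. Letting $q\downarrow0$ gives $\limsup\mathbb ER/\psi_T\le\Gamma_{1+\rho,0}$.

Finally, let the noise be Gaussian. The quantile bounds with $q\downarrow0$, together with Theorem 2(a), show that $R/\psi_T\to\Gamma_{p,0}$ in probability on every regular instance. Parts (b) and (c) of Theorem 2 then give the reverse inequalities. ∎
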